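\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand\E{\mathbb{E}}
\newcommand\Prob{\mathbb{P}}
\newcommand\mcL{\mathcal{L}}
\newcommand\Poi{\mathrm{Poi}}

\begin{document}
\title{Sample Complexity Bounds for Maximal Leakage Using Majority Predictors and Dummy Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many samples are needed to estimate the maximal leakage from a secret with $k$ values to an observation with $m$ values. The known bounds differ by a factor of $\log k\cdot\log m$. We prove that the empirical accuracy of the majority predictor gives an estimator of optimal order whenever $\log m\le k^{1/2-\eta}$ for a fixed $\eta>0$, and that the exponent $1/2$ is sharp. Past this threshold, a new estimator needs fewer samples. It is optimal in all the other parameters, and optimal in $k$ up to a factor $k^{o(1)}$.
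\end{abstract}

\section{Introduction}

Maximal leakage~\cite{braun,issa} measures how much an observation helps an adversary to guess any function of a secret. For a complicated system, it has to be estimated from data. Suppose the secret takes $k$ values, each with probability at least $\theta$, and the observation takes $m$ values. Issa, Wagner, and Kamath~\cite[Theorems 10 and 11]{issa} proved that $O(m\log k/(\theta\varepsilon^2))$ samples suffice for accuracy $\varepsilon$, and that $\Omega(m/(\theta\log m))$ are necessary. Their lower bound does not grow with $k$, and it grows with $1/\varepsilon$ only through a factor $\log^2(1/\varepsilon)$. This leaves open whether the plug-in rate is optimal, or whether a factor $\log m$ can be saved, as it can for entropy and total variation distance. In this paper, we answer this question.

We start from the \emph{Majority Predictor Accuracy} (MPA), which Nguyen et al.~\cite{mpa} introduced for transfer learning. On a balanced sample, it gives the plug-in estimate of the leakage, which we improve in two steps. First, a comparison with the empirical majority shows that little is lost by keeping only a shortlist of secrets for each observation. Second, we search the shortlist using dummy labels that carry more precise information than the sample provides. These labels cannot be drawn, but their distribution can be estimated without bias.

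We obtain an estimator with sample complexity
\[
O\Big(\frac{m}{\theta\varepsilon^2}\,\log\Big(1+\frac{\sqrt k}{\log m}\Big)\Big).
\]
We prove that this is optimal up to a constant factor when $\log m\le k^{1/2-\eta}$, and also when $k$ is bounded. In the remaining range, our bounds differ by a factor of at most $e^{O(\sqrt{\log k})}$, which we do not remove.

In short, we contribute: (1) an improved estimator of maximal leakage, (2) lower bounds for all alphabet sizes with the right dependence on $\theta$ and $\varepsilon$, and (3) an exact criterion for the plug-in rate to be optimal.

\textbf{Related Work.} To our knowledge, the bounds of~\cite{issa} are the best available for general $k$. For $k=2$, the problem amounts to estimating total variation distance, where a logarithmic saving is known~\cite{valiant,jiao}. These results belong to a line of work on polynomial approximation and moment matching~\cite{lepski,cai,wu}, in which each summand of the functional depends on one or two parameters. Our summands are maxima of $k$ parameters, and the dependence on $k$ is the main difficulty. Adibi and Krysta~\cite{adibi} determined the sample complexity of min-entropy, which involves a single maximum. Their lower bound hides one heavy symbol, as does our Lemma~\ref{lem:spike}. In our problem, that construction stops giving the factor $\log k$ once $m$ reaches $k$.

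We also use ideas from query complexity. The $\sqrt k$ in our bounds is the approximate degree of the OR function~\cite{nisan}. The recursion in Lemma~\ref{lem:or} is a polynomial form of the search algorithm of H{\o}yer, Mosca, and de Wolf~\cite{hoyer}. Our two-level priors resemble the composed dual polynomials in~\cite{bun}. Dummy labels were used for transferability estimation in~\cite{leep,mpa}. Ours play a similar role but are constructed differently, from signed weights as in quasiprobability simulation~\cite{pashayan}.

\section{Leakage Estimation: Formal Setting}
\label{sec:setting}

Let $P$ be the joint distribution of an observation, or source label, $s\in[m]$ and a secret, or target label, $t\in[k]$. Here $m,k\ge2$ and $[m]=\{1,\ldots,m\}$. The maximal leakage is~\cite[Theorem 1]{issa}
\begin{equation*}
\mcL(P)=\log\sum_{s\in[m]}\ \max_{t:P(t)>0}P(s|t).
\end{equation*}
For $0<\theta\le1/k$, we consider all $P$ whose nonzero marginals $P(t)$ are at least $\theta$. The \emph{sample complexity} $n^*=n^*(m,k,\theta,\varepsilon)$ is the least $n$ for which some estimator, given $n$ iid pairs from any such $P$, is within $\varepsilon$ of $\mcL(P)$ with probability at least $0.9$. Estimators may be randomized. Logarithms are natural, and $c,C$ denote positive absolute constants that may change between lines.

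We will work with tables of independent counts $N_{s,t}\sim\Poi(r_{s,t})$. For $N\sim\Poi(a^2)$ with $a\ge 0$, the Chernoff exponent at $y$ is $y\log(y/a^2)-y+a^2\ge(\sqrt y-a)^2$. Hence $\xi=\sqrt N-a$ satisfies
\begin{equation}
\Prob(|\xi|\ge x)\le2e^{-x^2},\qquad \E\, e^{\xi^2/2}\le3.
\label{eq:tail}
\end{equation}

\section{Majority Shortlists and Dummy Labels}
\label{sec:tools}

The majority predictor maps $s$ to a label $t$ maximizing $N_{s,t}$, so it is correct on $\sum_s\max_tN_{s,t}$ examples. If $r_{s,t}=\nu P(s|t)$, this unnormalized MPA is the plug-in estimate of $\sum_s\max_tr_{s,t}=\nu e^{\mcL(P)}$. We will improve it one row at a time.

Fix a row with unknown rates $r=(r_1,\ldots,r_k)$, and write $a_t=\sqrt{r_t}$ and $a=\max_ta_t$. A \emph{batch of size $\alpha$} is a vector $N$ of independent counts $N_t\sim\Poi(\alpha r_t)$. By Poisson thinning, the row can be split into independent batches of any sizes that sum to at most $1$.

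\begin{definition}
The majority shortlist $\Lambda_K$ of a batch consists of the $K$ labels with the largest counts, with ties broken by index.
\end{definition}

The case $K=1$ is the majority predictor. The next lemma bounds the loss from discarding all labels outside the list.

\begin{lemma}
\label{lem:list}
For a batch of size $\alpha$ and $1\le K\le k$, we have:
\[
\E\big(a-\max_{t\in\Lambda_K}a_t\big)^2\le\frac8\alpha\log\frac{3k}{K}.
\]
\end{lemma}

\begin{proof}
By rescaling, assume $\alpha=1$. Let $\xi_t=\sqrt{N_t}-a_t$ and $a_{t^*}=a$. If $t^*\in\Lambda_K$, the loss is zero. Otherwise each $t\in\Lambda_K$ has $N_t\ge N_{t^*}$, and so $a-a_t\le\xi_t-\xi_{t^*}$. The loss is thus at most $|\xi_{t^*}|+\min_{t\in\Lambda_K}|\xi_t|$. Since
\[
\min_{t\in\Lambda_K}e^{\xi_t^2/2}\le\frac1K\sum_{t\in[k]}e^{\xi_t^2/2},
\]
Eq.~\eqref{eq:tail} and Jensen's inequality bound the second moment of each of these two terms by $2\log(3k/K)$.
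\end{proof}

\begin{definition}
A dummy label of size $\alpha$ and cost $\omega$ is a family of probability distributions $Q_r$ on a finite set, together with a real-valued kernel $g$ not depending on $r$, such that:
\[
Q_r(y)=\E\,g(y|N),\qquad \sup_N\sum_y|g(y|N)|\le e^{\omega},
\]
for all $r$ and $y$, where $N$ is a batch of size $\alpha$.
\end{definition}

A statistic such as $\Lambda_K$ is a dummy label of cost $0$. We call a $\{0,1\}$-valued dummy label a \emph{coin}, and $Q_r(1)$ its \emph{mean}. If $|G|\le w$ and $\E\,G(N)\in[0,1]$ for all $r$, then $G$ and $1-G$ define a coin of cost $\log(1+2w)$.

Dummy labels compose. Consider a hypothetical procedure that draws finitely many dummy labels in turn. The $i$-th has size $\alpha_i$ and cost $\omega_i$, and its choice may depend on earlier outcomes. Then any function of the outcomes is a dummy label of size $\sum_i\alpha_i$ and cost $\sum_i\omega_i$. To see this, multiply the kernels on independent batches and sum over the sequences of outcomes giving each value.

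In particular, coins can be \emph{amplified}. Suppose a coin has mean at least $p_1$ in one case and at most $p_0$ in another, for constants $p_0<p_1$. Thresholding the average of $O(j)$ copies distinguishes the two cases with error at most $20^{-j}$.

\section{Upper Bound for All Alphabet Sizes}
\label{sec:upper}

For a cost budget $L\ge1$, let $\lambda_L=\log(1+\sqrt k/L)$. Section~\ref{sec:test} constructs a coin of cost $O(L)$ that tests the value of $a$ at resolution $O(\sqrt{\lambda_L})$. Section~\ref{sec:est} turns this coin into an estimator.

\subsection{Testing the Largest Rate}
\label{sec:test}

Fix $b\ge0$ and $\alpha,\gamma>0$, and put $\kappa=1+1/(\alpha\gamma^2)$. We call a label $t$ \emph{near} if $|a_t-b|\le\gamma$, and \emph{far} if $|a_t-b|\ge2\gamma$.

\begin{lemma}
\label{lem:one}
For each $t$, there is a coin of size $\alpha$ and cost $2\kappa$, with kernel depending only on $N_t$, whose mean is at least $1/3$ if $t$ is near and at most $1/4$ if $t$ is far.
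\end{lemma}

\begin{proof}
For an integer $N\ge0$, consider the rescaled Hermite polynomial
\[
H_N(x)=\sum_{j=0}^N\frac{(-1)^jN!}{(N-j)!}\,\frac{x^{2j}}{(2j)!}.
\]
The factorial moments of the Poisson distribution give $\E\,H_{N_t}(x)=\cos(x\sqrt\alpha\,a_t)$. Comparing coefficients gives $H_N''-\frac x2H_N'+NH_N=0$. For $N\ge1$ and $x\ge0$, the function $S=H_N^2+(H_N')^2/N$ therefore satisfies $S(0)=1$ and $S'=x(H_N')^2/N\le xS$. Since $H_N$ is even and $H_0=1$, we get $|H_N(x)|\le e^{x^2/4}$ for all $N$ and all real $x$.

Let $\psi(x)=(\sin x/x)^2=\int_{-2}^2\frac{2-|v|}4\cos(vx)\,dv$, and set
\[
G(N)=\int_{-2}^2\frac{2-|v|}4\cos\Big(\frac{vb}\gamma\Big)H_{N_t}\Big(\frac v{\gamma\sqrt\alpha}\Big)dv.
\]
Then $|G|\le e^{1/(\alpha\gamma^2)}$, and
\[
\E\,G=\frac12\psi\Big(\frac{a_t-b}\gamma\Big)+\frac12\psi\Big(\frac{a_t+b}\gamma\Big)\in[0,1].
\]
If $t$ is near, this is at least $\frac12\sin^21>1/3$. If $t$ is far, both arguments have absolute value at least $2$, so it is at most $1/4$.
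\end{proof}

Testing $K$ labels one by one would cost at least order $K\kappa$. The following lemma replaces $K$ by $\sqrt K$.

\begin{lemma}
\label{lem:or}
For any set $\Lambda$ of $K$ labels, there is a coin of size $\alpha$ and cost $O(\sqrt K\kappa)$ whose mean is at least $1/5$ if some label in $\Lambda$ is near, and at most $1/11$ if all are far.
\end{lemma}

\begin{proof}
Let $I\ge1$ be the least integer with $9^{I-1}\ge K$. For $t\in\Lambda$ and $j\in[I]$, amplify $O(j)$ coins from Lemma~\ref{lem:one}, each of size $c\alpha/j^3$. This gives a coin $Z_{t,j}$ with mean at least $1-20^{-j}$ if $t$ is near, and at most $20^{-j}$ if $t$ is far. Different labels use different coordinates of the same batches, so the total size is at most $\alpha$ for small $c$. The kernels give independent statistics $G_{t,j}$ with
\[
\E\,G_{t,j}=\E\,Z_{t,j},\qquad |G_{t,j}|\le w_j:=e^{Cj^4\kappa}.
\]
Regard the $Z_{t,j}$ as independent bits. Define polynomials in them by $A_1=1$ and
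\begin{align*}
x_i&=\frac1K\sum_{t\in\Lambda}\prod_{j\le i}Z_{t,j},& q_i&=x_iA_i,\\
A_{i+1}&=A_i(3-4q_i)^2,& Q&=1-\prod_{i\le I}(1-q_i).
\end{align*}
On bits we have $x_{i+1}\le x_i$. Also $q(3-4q)^2\in[0,1]$ for $q\in[0,1]$, by the triple angle formula for the sine. By induction, $q_i\in[0,1]$ and $0\le A_i\le9^{i-1}$. Hence $Q\in[0,1]$.

If all labels are far, then $\E\,Q\le\sum_i9^{i-1}20^{-i}\le1/11$. If some label is near, then $x_I\ge1/K$ with probability at least $18/19$. On this event $\sum_iq_i\ge1/4$, because otherwise
\[
q_I\ge\frac{9^{I-1}}K\prod_{i<I}\Big(1-\frac{4q_i}3\Big)^2\ge\frac49,
\]
a contradiction. Thus $\E\,Q\ge\frac{18}{19}(1-e^{-1/4})>1/5$.

It remains to bound the cost. Let $\tilde Q$ be the multilinear polynomial obtained from $Q$ by the rule $Z_{t,j}^2=Z_{t,j}$. By independence, $\E\,\tilde Q(G)=\E\,Q(Z)$. For a polynomial $R$, let $\|R\|$ be its value after replacing each coefficient by its absolute value and each $Z_{t,j}$ by $w_j$. This norm is submultiplicative, and $|\tilde Q(G)|\le\|\tilde Q\|\le\|Q\|$ because $w_j\ge1$.

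We have $\|x_i\|\le v_i:=e^{Ci^5\kappa}$ and $1\le\|A_{i+1}\|\le49v_i^2\|A_i\|^3$. Therefore
\[
\log\|A_i\|\le\sum_{j<i}3^{i-1-j}\log(49v_j^2)=O(3^i\kappa).
\]
It follows that $\|Q\|\le1+\prod_i(1+v_i\|A_i\|)\le e^{O(3^I\kappa)}$. Since $3^I\le9\sqrt K$, the statistic $\tilde Q(G)$ defines the required coin.
\end{proof}

We now apply this coin to the majority shortlist.

\begin{lemma}
\label{lem:test}
If $L\ge1$ and $\alpha\gamma^2\ge1024\lambda_L$, there is a coin of size $\alpha$ and cost $O(L)$ whose mean is at least $3/20$ if $|a-b|\le\gamma/2$, and at most $1/11$ if $a\le b-2\gamma$.
\end{lemma}

\begin{proof}
Let $K=\min\{k,\lceil L^2\rceil\}$. Compute $\Lambda_K$ from a batch of size $\alpha/2$, and then apply Lemma~\ref{lem:or} to $\Lambda_K$ with size $\alpha/2$. The cost is $O(\sqrt K(1+1/\lambda_L))$.

If $k\le L^2$, no label is discarded. Also $\lambda_L\ge\sqrt k/(2L)$, so the cost is $O(L)$. If $k>L^2$, then $\lambda_L\ge\log2$, so the cost is again $O(L)$. In this case $\log(3k/K)\le4\lambda_L$. By Lemma~\ref{lem:list}, the shortlist loses more than $\gamma/2$ with probability at most $256\lambda_L/(\alpha\gamma^2)\le1/4$.

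Thus, when $|a-b|\le\gamma/2$, the list contains a near label with probability at least $3/4$. When $a\le b-2\gamma$, all labels are far.
\end{proof}

\subsection{Estimating the Leakage}
\label{sec:est}

\begin{lemma}
\label{lem:row}
Let $L\ge1$ and $\lambda=\lambda_L$. There is a statistic $G$ of a batch of size $1$ such that, for all $r$:
\begin{align*}
|\E\,G-a^2|&\le C(a\sqrt\lambda+\lambda),\\
\E(G-a^2)^2&\le e^{CL}\lambda(a^2+\lambda).
\end{align*}
\end{lemma}

\begin{proof}
From a batch of size $1/2$, compute $U=\max_t\sqrt{2N_t}$. By Eq.~\eqref{eq:tail},
\begin{equation}
\Prob(|U-a|\ge x)\le2ke^{-x^2/2}.
\label{eq:U}
\end{equation}
Let $\gamma_l=2^lC_0\sqrt\lambda$ for a large constant $C_0$, and let $J\ge0$ be the least integer with $\gamma_J^2\ge\log(kL)$. Since $\lambda\ge1/(2L)$ and $\log k\le2\lambda+2\log L$, we have $\gamma_J^2=O(L^2\lambda)$ and $J=O(1+\log L)$.

Consider the following hypothetical search, starting from $y_{J+1}=U$. At stage $l=J,\ldots,0$, test each nonnegative multiple $b$ of $\gamma_l$ within $5\gamma_l$ of $y_{l+1}$. There are at most $11$ such points. Let $y_l$ be the largest $b$ whose test returns $1$, or $y_{l+1}$ if there is none. Each test amplifies $O(l+1)$ coins from Lemma~\ref{lem:test} to error $20^{-l-1}$. These coins have resolution $\gamma_l$, size $c2^{-l}$, and budget $L_l=\max\{1,2^{-l}L\}$.

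For small $c$, the total size is at most $1/2$. Concavity gives $\lambda_{L_l}\le2^l\lambda$, so Lemma~\ref{lem:test} applies once $cC_0^2\ge1024$. The total cost is $O(\sum_l(l+1)L_l)=O(L+(J+1)^2)=O(L)$. Thus, given $U$, the output $y_0$ is a dummy label of cost $O(L)$ whose values lie within $10\gamma_J$ of $U$. With $g_U$ denoting its kernel, we define
\[
G=U^2+\sum_y(y^2-U^2)\,g_U(y|N'),
\]
where $N'$ is the other half of the batch. Then $\E\,G=\E\,y_0^2$.

We claim that $\E(y_0-a)^2=O(\lambda)$. Call a test at stage $l$ wrong if it returns $0$ when $|a-b|\le\gamma_l/2$, or returns $1$ when $a\le b-2\gamma_l$. If $|y_{l+1}-a|\le4\gamma_l$ and no test at stage $l$ is wrong, then the grid point closest to $a$ is tested and passes, and $|y_l-a|\le2\gamma_l$.

Suppose first that $|U-a|\le4\gamma_J$. If no test is wrong, then $|y_0-a|\le2\gamma_0$. The first wrong test occurs at stage $l$ with probability at most $20^{-l}$, and in that case
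\[
|y_0-a|\le4\gamma_l+5\sum_{i\le l}\gamma_i\le14\gamma_l.
\]
These cases contribute $O(\sum_l20^{-l}4^l\lambda)=O(\lambda)$. If instead $|U-a|>4\gamma_J$, then $|y_0-a|\le4|U-a|$. Integrating Eq.~\eqref{eq:U} bounds the contribution of this event by $O(ke^{-4\gamma_J^2})=O(1/L)=O(\lambda)$.

The claim gives the first inequality, since $y_0^2-a^2=2a(y_0-a)+(y_0-a)^2$. For the second, let $W=|U-a|+10\gamma_J$. Then $|G-a^2|\le e^{O(L)}(2aW+W^2)$, and Eq.~\eqref{eq:U} gives $\E\,W^4=O(\gamma_J^4)=O(L^4\lambda^2)$.
\end{proof}

The variance in Lemma~\ref{lem:row} is exponential in $L$. Summing over $m$ independent rows allows us to take $L$ of order $\log m$.

\begin{theorem}
\label{thm:upper}
For all $m,k\ge2$, $\theta\in(0,1/k]$, and $\varepsilon\in(0,1]$:
\[
n^*\le\frac{Cm}{\theta\varepsilon^2}\log\Big(1+\frac{\sqrt k}{\log m}\Big).
\]
\end{theorem}

\begin{proof}
Let $\lambda=\log(1+\sqrt k/\log m)$, and take $n$ such that $\nu:=n\theta/4\ge C_1m\lambda/\varepsilon^2$ for a large constant $C_1$. Following~\cite{issa}, we first balance the sample. For each observed $t$, keep the first $M_t\sim\Poi(\nu)$ examples with label $t$.

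Except with probability $2ke^{-\nu/3}$, every $t$ in the support occurs at least $2\nu$ times and has $M_t\le2\nu$. This probability is below $0.05$ because $m\lambda\ge\frac12\log k$. Outside this event, the retained counts coincide with a table of independent counts with rates $\nu P(s|t)$, where labels outside the support have rate zero.

For this table, let $V=\sum_s\max_tr_{s,t}=\nu e^{\mcL(P)}\ge\nu$. Let $\hat V$ be the sum over rows of the statistics in Lemma~\ref{lem:row}, with $L=\max\{1,c\log m\}$. For small $c$, we have $e^{CL}=O(m)$ and $\lambda_L=O(\lambda)$. The Cauchy--Schwarz inequality for the bias and independence for the variance give
\[
\E(\hat V-V)^2\le C(m\lambda V+m^2\lambda^2)\le C\varepsilon^2V^2/C_1.
\]
For large $C_1$, we have $|\hat V/V-1|\le\varepsilon/2$ with probability at least $0.95$. In that case, $\log\max\{1,\hat V/\nu\}$ is within $\varepsilon$ of $\mcL(P)$.
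\end{proof}

\section{Lower Bounds for All Alphabet Sizes}
\label{sec:lower}

Throughout this section, $P(t)=\theta$ for $t<k$, and label $k$ takes the remaining probability. We first treat small $m$ by the standard $\chi^2$ method for mixtures.

\begin{lemma}
\label{lem:spike}
For $\varepsilon\le0.1$, we have:
\[
n^*\ge\frac{\lfloor m/2\rfloor}{25\,\theta\varepsilon^2}\log\Big(1+\frac{k-1}m\Big).
\]
\end{lemma}

\begin{proof}
Let $M=\lfloor m/2\rfloor$. Under the null, $P(s|t)=1/(2M)$ for all $s\in[2M]$, so the leakage is $0$. Under the alternative, draw $t_1,\ldots,t_M$ independently and uniformly from $[k-1]$. Multiply $P(2i-1|t_i)$ by $1+5\varepsilon$ and $P(2i|t_i)$ by $1-5\varepsilon$. The leakage becomes $\log(1+5\varepsilon/2)>2\varepsilon$.

Let $Z\sim\mathrm{Bin}(M,1/(k-1))$ count the agreements between two independent draws of $(t_i)$, and let $x=25n\theta\varepsilon^2/M$. The $\chi^2$ divergence between the two laws of the sample satisfies
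\[
1+\chi^2=\E\Big(1+\frac{xZ}n\Big)^n\le\Big(1+\frac{e^x-1}{k-1}\Big)^M.
\]
If $e^x\le1+(k-1)/m$, this is at most $\sqrt e$, so the total variation distance is below $1/2$. A successful estimator would make it at least $0.8$.
\end{proof}

The logarithm in Lemma~\ref{lem:spike} is at least $\frac12\log k$ when $m\le\sqrt k$, and it is always at least $(\log k)/m$. For larger $m$, we need priors with two levels.

\subsection{Priors for One Entry}

For a distribution $\mu$ on $\mathbb R$, let $\mathcal P\mu$ be the law of a count drawn from $\Poi((b+\gamma u)^2)$ with $u\sim\mu$.

\begin{lemma}
\label{lem:inner}
Let $j\ge5$ be an integer and $\beta\in[0,1/2]$. Put $q=12^{-j}$ and $\tau=512(4\beta)^{j-4}$. There are distributions $\mu_0,\mu_1$ on $[-1,0]\cup\{1\}\cup\{|u|\ge2\}$ with the same first two moments such that:
\[
\mu_0(\{1\})=0,\quad\mu_1(\{1\})\ge q,\quad\int_{|u|\ge2}u^4\,d\mu_i\le\tau.
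\]
Moreover, for all $b,\gamma>0$, we have $\|\mathcal P\mu_1-\mathcal P\mu_0\|_1\le\zeta$, where:
\[
\zeta=\begin{cases}(7\gamma/\sqrt j)^j&\text{if }\beta=0,\\
e^{-\beta^2/(8\gamma^2)}&\text{if }\beta^2\ge8\gamma^2.\end{cases}
\]
\end{lemma}

\begin{proof}
Let $A(u)=\prod_{i=0}^{j-1}(u+i/j)$, so $A(1)\le2^j$, and let
\[
w(u)=\frac{A(1)\cos\beta}{(u-1)A(u)\cos(\beta u)}.
\]
All poles of $w$ are real and simple. Let $\sigma$ be the signed measure that assigns to each pole its residue. Then $\sigma(\{1\})=1$. The poles $-i/j$ have total absolute mass at most
\[
2^j\sum_{i=0}^{j-1}\frac{j^{j-1}}{i!\,(j-1-i)!}\le\frac{(4e)^j}2.
\]
If $\beta>0$, there are also poles $v=(l+\frac12)\pi/\beta$ for $l\in\mathbb Z$. Each has $|v|\ge2$ and absolute mass at most $2\cdot4^j/(\beta|v|^{j+1})$. Since $\sum_l((l+\frac12)\pi)^{-2}=1$ and $j\ge5$, we obtain $\int_{|u|\ge2}u^4\,d|\sigma|\le\tau$. In total, $|\sigma|(\mathbb R)\le1+(4e)^j/2+\tau/16\le12^j$.

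Let $F$ be entire and of at most quadratic growth in the strip $|\mathrm{Im}\,u|\le y$. Apply the residue theorem to $Fw$ on long rectangles. If $\beta>0$, place their vertical sides at multiples of $\pi/\beta$, where $|\cos\beta u|\ge1$. The vertical integrals tend to zero, so
\begin{equation}
\Big|\int F\,d\sigma\Big|\le\frac1{2\pi}\int_{|\mathrm{Im}\,u|=y}|F(u)w(u)|\,|du|.
\label{eq:contour}
\end{equation}
On these two lines $|\cos\beta u|\ge H$, where $H=1$ if $\beta=0$ and $H=\sinh(\beta y)$ otherwise.

Taking $F=1,u,u^2$ and letting $y\to\infty$ shows that all three integrate to zero. Hence the positive and negative parts of $\sigma$ have a common mass in $[1,12^j]$. Normalize them to obtain $\mu_1$ and $\mu_0$, respectively. This proves the first claims.

For the last claim, take any $g:\{0,1,\ldots\}\to[-1,1]$, and let
\[
F(u)=e^{-z^2}\sum_{N\ge0}g(N)\frac{z^{2N}}{N!},\qquad z=b+\gamma u.
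\]
In the strip, $|F(u)|\le e^{|z|^2-\mathrm{Re}\,z^2}\le e^{2\gamma^2y^2}$. On each line, $|(u-1)A(u)|\ge y^{j-1}|u||u-1|$, and the integral of $1/(|u||u-1|)$ is at most $\pi/y$ by Cauchy--Schwarz. Maximizing Eq.~\eqref{eq:contour} over $g$ gives
\[
\|\mathcal P\mu_1-\mathcal P\mu_0\|_1\le(2/y)^je^{2\gamma^2y^2}/H.
\]
If $\beta=0$, take $y=\sqrt j/(2\gamma)$ and use $4\sqrt e<7$. If $\beta^2\ge8\gamma^2$, take $y=\beta/(4\gamma^2)$, for which $y\ge4$ and $H\ge e^{\beta y}/3$.
\end{proof}

\subsection{Priors for the Whole Table}

We next mix $\mu_0$ and $\mu_1$ in a random proportion in each row.

\begin{lemma}
\label{lem:outer}
For each $h\in(0,1]$, there is $m_0(h)$ with the following property. Take $\gamma,q,\tau,\zeta$ as in either case of Lemma~\ref{lem:inner}, and let $d=\lfloor\sqrt{q(k-1)}/7\rfloor$. Assume $m\ge\max\{m_0(h),\sqrt k\}$, $\gamma^2\ge m^{-1/2}$, and
\[
q(k-1)\ge h,\qquad k\tau\le h/2,\qquad m(k\zeta)^{d+1}\le0.1.
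\]
Then $n^*\ge ch^2m\gamma^2/(\theta\varepsilon^2)$ for all $\varepsilon\le h/240$.
\end{lemma}

\begin{proof}
Put $\rho=60\varepsilon/h\le1/4$ and $b=\gamma/\rho$. Then $(b+\gamma u)^2=b^2(1+\rho f(u))$, where $f(u)=2u+\rho u^2$. Note that $-2\le f\le0$ on $[-1,0]$, that $2\le f(1)\le3$, and that $|f(u)|\le2u^2$ for $|u|\ge2$. Under $\mu_0$ and $\mu_1$, the function $f$ has the same mean $f_0$, and $|f_0|\le4$.

\emph{Choosing the proportions.} For $p\in[0,1]$, draw $u_1,\ldots,u_{k-1}$ iid from $(1-p)\mu_0+p\mu_1$. Define
\[
X=\max\{0,f(u_1),\ldots,f(u_{k-1})\},\qquad\Psi(p)=\E\,X.
\]
The bound on $k\tau$ gives $\Psi(0)\le h/2$, $0\le\Psi\le4$, and $\E\,X^2\le11$. At $p_0=h/(q(k-1))$, we have $\Psi(p_0)\ge2(1-e^{-h})\ge h$.

Suppose a polynomial $R$ of degree at most $d$ were within $h/8$ of $\Psi$ on $[0,1]$. Its derivative would be at least $h/(4p_0)=q(k-1)/4$ somewhere in $[0,p_0]$. But Markov's inequality for polynomials on $[0,1]$ gives $\|R'\|_\infty\le2d^2\|R\|_\infty\le10d^2<q(k-1)/4$. So no such $R$ exists.

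We now use a standard duality~\cite{lepski,cai,wu}. If a continuous function on $[0,1]$ has uniform distance $\delta$ from the polynomials of degree at most $d$, then there are two distributions on $[0,1]$ with the same first $d$ moments under which its means differ by $2\delta$. We thus obtain $\pi_0,\pi_1$ with the same first $d$ moments for which $x_i=\int\Psi\,d\pi_i$ satisfies $x_1-x_0\ge h/4$.

\emph{The two priors.} Let $M=m-1$. Under prior $i$, generate each row $s\le M$ independently. Draw $p\sim\pi_i$, draw $u_{s,1},\ldots,u_{s,k-1}$ as above, and set
\[
r_{s,t}=(b+\gamma u_{s,t})^2\quad(t<k),\qquad r_{s,k}=b^2.
\]
The last row balances the expected column sums:
\[
r_{m,t}=Mb^2(1-\rho f_0)\quad(t<k),\qquad r_{m,k}=Mb^2.
\]
The last row and the last column are the same under both priors.

With $D=\mathcal P\mu_1-\mathcal P\mu_0$, the first $k-1$ counts in a row $s\le M$ have law $\int(\mathcal P\mu_0+pD)^{\otimes(k-1)}d\pi_i(p)$. In the difference between the two priors, all terms with at most $d$ factors $D$ cancel. Since $k\zeta\le1$, the other terms have $\ell_1$ norm at most
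\[
\sum_{l>d}\binom{k-1}l\zeta^l\le2(k\zeta)^{d+1}.
\]
The laws of the two Poisson tables are therefore within total variation distance $m(k\zeta)^{d+1}\le0.1$.

\emph{Separating the leakages.} Let $\bar X$ and $\bar f_t$ be the averages of $X$ and $f(u_{s,t})$ over the first $M$ rows. Let $\mathcal G$ be the event that $|\bar X-x_i|\le h/100$ and $|\bar f_t-f_0|\le h/100$ for all $t<k$.

Apply Hoeffding's inequality to $f(u)\mathbf 1[|u|\le1]$. Apply Chebyshev's inequality to $X$ and to $f(u)\mathbf 1[|u|\ge2]$, whose second moment is at most $2/k$. A union bound gives
\[
\Prob(\mathcal G^c)\le2ke^{-ch^2M}+C/(h^2M)\le0.05
\]
for large $m_0(h)$, because $k\le m^2$.

Let $c_t=\sum_sr_{s,t}$ and, on $\mathcal G$, define $P(s|t)=r_{s,t}/c_t$. We have $|c_t/(2Mb^2)-1|\le\rho h/200$ for every $t$. We also have
\[
\sum_s\max_tr_{s,t}=Mb^2(B+\rho\bar X),
\]
where $B=1+\max\{1,1-\rho f_0\}\in[2,3]$. Writing $\ell_i=\log((B+\rho x_i)/2)$, we conclude that
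\[
|\mcL(P)-\ell_i|\le\rho h/90\ \text{ on }\mathcal G,\qquad \ell_1-\ell_0\ge\rho h/16.
\]
Since $2(\varepsilon+\rho h/90)=\rho h/18$, an $\varepsilon$-accurate estimate identifies $i$ on $\mathcal G$.

\emph{Simulating the sample.} Suppose a successful estimator uses $n\le Mb^2/(4\theta)$ examples. Given a Poisson table, draw $n$ target labels from the fixed marginal $P(t)$. For label $k$, draw the source label from the known distribution $P(\cdot|k)$. For $t<k$, use the observations counted in column $t$, in uniformly random order. Given $r$, these are the first $\Poi(c_t)$ terms of an iid sequence from $P(\cdot|t)$.

On $\mathcal G$, we have $c_t\ge1.9Mb^2$, while $n\theta\le Mb^2/4$. By Chernoff bounds, some column runs out with probability at most $2ke^{-cMb^2}$. This is below $0.05$ for large $m_0(h)$, since $Mb^2\ge\sqrt m/2$. The estimator thus identifies $i$ with probability at least $0.8$ under each prior, which contradicts the total variation bound. Hence $n^*>Mb^2/(4\theta)$, where $b=h\gamma/(60\varepsilon)$.
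\end{proof}

\subsection{Sample Complexity Bounds}

The two cases of Lemma~\ref{lem:inner} give our two lower bounds. In both, $\varepsilon_0>0$ is an absolute constant, and $\theta\in(0,1/k]$ and $\varepsilon\in(0,\varepsilon_0]$ are arbitrary.

\begin{theorem}
\label{thm:lower1}
For each $\eta\in(0,1/2)$, there is $c_\eta>0$ such that, for all $m,k\ge2$ with $\log m\le k^{1/2-\eta}$:
\[
n^*\ge c_\eta\,\frac{m\log k}{\theta\varepsilon^2}.
\]
\end{theorem}

\begin{proof}
Lemma~\ref{lem:spike} covers $m\le\sqrt k$. It also covers all $k$ below any constant depending on $\eta$, since $m$ is then bounded. So assume $m>\sqrt k$ and $k$ is large.

Take $\beta=0$, $h=1$, $j=\lfloor\eta\log k/\log12\rfloor$, and $\gamma=\sqrt j\,k^{-2/j}/7$. Then $\tau=0$, $q\ge k^{-\eta}$, and $\zeta=k^{-2}$. Since $k^{-2/j}\ge12^{-4/\eta}$, we have $\gamma^2\ge c'_\eta\log k\ge1$. Finally, $d\ge k^{1/2-\eta}+2$ for large $k$, so $m(k\zeta)^{d+1}\le e^{-3}$. Lemma~\ref{lem:outer} gives the result.
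\end{proof}

\begin{theorem}
\label{thm:lower2}
For all $m,k\ge2$:
\[
n^*\ge\frac m{\theta\varepsilon^2}\,e^{-C\sqrt{\log k}}\,\min\Big\{1,\frac{\sqrt k}{\log m}\Big\}.
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:spike} and Theorem~\ref{thm:lower1} with $\eta=1/4$, we may assume that $m$ is large and $k\le\log^4m$.

Take $j=\lceil\sqrt{\log k}\rceil+4$. Then $q(k-1)\ge h$ for an absolute constant $h\in(0,1]$, and $d+1\ge\sqrt k\,e^{-C\sqrt{\log k}}$. Take $\beta=he^{-\sqrt{\log k}}/4096$, which gives $k\tau\le h/2$. Define $\gamma$ by
\[
\frac{\beta^2}{8\gamma^2}=\log(2k)+\frac{\log(10m)}{d+1}.
\]
Then $\beta^2\ge8\gamma^2$ and $m(k\zeta)^{d+1}\le0.1$. Moreover,
\[
\gamma^2\ge e^{-C\sqrt{\log k}}\min\{1,\sqrt k/\log m\}\ge m^{-1/2}
\]
for large $m$. Lemma~\ref{lem:outer} again gives the result.
\end{proof}

\section{Discussions}

Our theorems determine exactly when the plug-in rate is optimal. Along any sequence of parameters with $\max\{m,k\}\to\infty$ and $\varepsilon\le\varepsilon_0$,
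\[
n^*=\Theta\Big(\frac{m\log k}{\theta\varepsilon^2}\Big)
\iff\limsup\frac{\log\log m}{\log k}<\frac12.
\]
If the condition holds, this follows from Theorems~\ref{thm:upper} and~\ref{thm:lower1}. If it fails, then $\log(1+\sqrt k/\log m)=o(\log k)$ along a subsequence, and Theorem~\ref{thm:upper} gives a smaller order. In particular, when $m$ and $k$ are polynomially related, no estimator improves on the MPA by more than a constant factor.

For $\log m\ge\sqrt k$, Theorems~\ref{thm:upper} and~\ref{thm:lower2} give
\[
e^{-C\sqrt{\log k}}\,\frac{m\sqrt k}{\theta\varepsilon^2\log m}\le n^*\le C\,\frac{m\sqrt k}{\theta\varepsilon^2\log m}.
\]
The factor $\log m$ is saved in this range, at the price of a factor $k^{1/2-o(1)}$. Together with Theorem~\ref{thm:lower1}, this also shows that, at fixed accuracy $\varepsilon\le\varepsilon_0$, the lower bound of~\cite{issa} has the right order only when $k$ is bounded. Our bounds do not match up to constants when $k\to\infty$ and $\log m\ge k^{1/2-o(1)}$. Their ratio there is at most $e^{O(\sqrt{\log k})}=(\log m)^{o(1)}$, compared with the previous $\log k\cdot\log m$.

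The results also apply to transferability estimation. For a balanced target task, the population MPA is $\sum_s\max_tP(s,t)=e^{\mcL(P)}/k$. Taking $\theta=1/k$, estimating it to relative error $\varepsilon$ requires $\Theta(mk\log k/\varepsilon^2)$ examples whenever $\log m\le k^{1/2-\eta}$.

\section{Conclusion}

We showed that the plug-in rate for maximal leakage is optimal until the number of observation values is about $e^{\sqrt k}$, and that majority shortlists combined with dummy labels give a better rate beyond that point. Two questions remain: finding the exact lower-order factor in $k$ near and past this threshold, and implementing the new estimator efficiently.

\end{document}
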